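# Near-Optimal Rescaling of the Hinge Loss for Structured Output Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a rescaled hinge loss can bound the risk of structured output ranking on a complete preference graph. Suppose that a scoring function has risk $\varepsilon$, and that its scores may be transformed monotonically. In the worst case, the best margin rescaled loss is then $\Theta(\varepsilon^{1/2})$ and the best slack rescaled loss is $\Theta(\varepsilon^{2/3})$. The same rates govern the risk of their minimizers. Neither rescaling is optimal: a margin equal to the cube root of the loss difference attains $\Theta(\varepsilon^{3/4})$, and no function of the loss difference does better. Our main result removes this barrier. From the $n$ loss values of a sample alone, we compute margins that attain $\mathcal{O}((\varepsilon+n^{-2})\log^3 n)$ for every scoring function. We further show that every choice of margins loses a factor $\Omega(\log n/\log\log n)$. A cutting plane iteration with the new margins still takes $\mathcal{O}(n\log n)$ time.

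## 1 Introduction

Structured output ranking charges each misordered pair of outputs the difference of their losses. For training, this charge is replaced by a hinge loss, using either margin rescaling [15] or slack rescaling [16]. Blaschko, Mittal and Rahtu [3] gave an $\mathcal{O}(n\log n)$ cutting plane iteration for both variants on a complete preference graph, and observed better results with slack rescaling. Their generalization bounds, based on stability [2], have identical deviation terms for the two variants when the losses lie in $[0,1]$. This leaves open how much each hinge loss overestimates the risk in the first place. We ask which choice of margins gives the tightest bound, and how tight that bound is.

Pairwise hinge losses are known to be inconsistent for ranking by scores [8, 9, 17]. Letizia et al. [11] showed in a block model that a few backward edges can make a hinge objective merge adjacent ranks, a mechanism that also appears in our lower bounds. Positive results concern other losses with binary labels [1, 9], or pairwise rules that need not come from scores [5], or contain additional approximation terms [12, 13]. In structured prediction, tighter bounds have been obtained by giving up convexity [7], and interpolations between the two rescalings were proposed by Choi [4]. To our knowledge, the worst case relation between the optimal rescaled hinge loss and the optimal ranking risk has not been determined for any rescaling on a complete graph.

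The table summarizes our results. Each entry is the worst case hinge loss, after the best monotone transformation, of a scoring function with risk at most $\varepsilon$.

| Margin for a pair with loss difference $d$ | Hinge loss |
|---|---|
| $d$ (margin rescaling) | $\Theta(\varepsilon^{1/2})$ |
| $1$ (slack rescaling) | $\Theta(\varepsilon^{2/3})$ |
| $d^{1/3}$ | $\Theta(\varepsilon^{3/4})$ |
| any function of $d$ | $\Omega(\varepsilon^{3/4})$ |
| computed from the sample by Algorithm 1 | $\mathcal{O}((\varepsilon+n^{-2})\log^3 n)$ |
| any margins fixed before the scores | $\Omega(\varepsilon\log n/\log\log n)$ at $\varepsilon=1/n$ |

Thus every fixed rescaling loses a power of $n$ on some samples, while sample dependent margins lose only a power of $\log n$. We construct these margins in Section 3, prove the upper bounds in Section 4, and prove the lower bounds in Section 5.

## 2 Rescalings of Structured Output Ranking

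Let $X$ be an input-output tuple and $\Delta\in[0,1]$ its structured output loss. A prime denotes an independent copy. We work with the negative $z$ of the compatibility function, so that a large loss should receive a large score. Writing $z=z(X)$ and $z'=z(X')$, the risk is

$$R(z)=\mathbb{E}\Big[(\Delta'-\Delta)_+\big(\mathbf 1(z'<z)+\tfrac12\mathbf 1(z'=z)\big)\Big],\tag{1}$$

which is half the risk used in [3]. If each pair with $\Delta<\Delta'$ is given a margin $m>0$, we obtain the convex upper bound

$$L_m(z)=\mathbb{E}\Big[(\Delta'-\Delta)_+\Big(1-\frac{z'-z}{m}\Big)_+\Big]\ \ge\ R(z).\tag{2}$$

A *fixed rescaling* sets $m=m(d)$, where $d=\Delta'-\Delta$. For $m(d)=d^\theta$ with $0\le\theta\le1$ we write $L_\theta$ (cf. [4]). Then $L_0$ is the slack rescaled loss and $L_1$ is the margin rescaled loss.

Other convex bounds on a pair are no tighter than hinges. A convex function of $t=z'-z$ that is at least $d\cdot\mathbf 1(t\le0)$, and is somewhere less than $d$, has a supporting line of negative slope at $0$. It therefore dominates $d(1-t/m)_+$ for some $m$.

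We identify a sample of size $n\ge2$ with its empirical distribution, and sort it so that $\Delta_1\le\dots\le\Delta_n$. Then (1) and (2) are sums over $i<j$ divided by $n^2$, and each pair may have its own margin $m_{ij}$. A tuple may occur repeatedly with different losses.

The risk depends only on the order of the scores, whereas the hinge loss also depends on their spacing. We therefore compare $R(f)$ with $L_m(\psi\circ f)$ for nondecreasing $\psi$. Constant factors in the margins do not affect this comparison. Indeed, treating the two signs of $z'-z$ separately shows that

$$m/a\le\hat m\le am\quad\Longrightarrow\quad L_{\hat m}(az)\le a^2L_m(z).\tag{3}$$

## 3 Cutting Plane Algorithm with Sample Dependent Margins

For $1\le k<n$, *gap* $k$ lies between samples $k$ and $k+1$, so that a pair $i<j$ spans the gaps $[i,j)$. For a vector $\nu$ indexed by gaps, $\nu(I)$ denotes its sum over the gaps in $I$.

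**Algorithm 1** Computing the weights that define the margins.

> **Input:** sorted losses $\Delta_1\le\dots\le\Delta_n$ in $[0,1]$
>
> **Output:** positive vectors $q$ and $\nu$ indexed by gaps
>
> 1. Set $q_k=\Delta_{k+1}-\Delta_k+n^{-3}$, $H=\lceil\log_2n\rceil$ and $P=2+2\ln(2n^3)$.
> 2. For $\ell=0,\dots,H-1$, cut the gaps into consecutive cells of length $2^\ell$, the last possibly shorter. For $k$ in the cell $[a,b]$, set $p_{\ell k}=q_k/q([a,k])+q_k/q([k,b])$.
> 3. Starting from $\nu=0$, repeat $\nu\leftarrow\mathbf 1+T\nu$ a total of $H$ times, where
>
> $$(T\nu)_k=\frac1{52H}\sum_{\ell=0}^{H-1}\Big(2^{-\ell}+\frac{p_{\ell k}}P\Big)\,\nu\big([k-6\cdot2^\ell,\ k+6\cdot2^\ell]\big).$$

The margins are

$$m_{ij}=\frac{D_{ij}}{c_{ij}},\qquad D_{ij}=q([i,j)),\qquad c_{ij}=\max_{i\le k<j}\frac{q_k}{\nu_k}.\tag{4}$$

Up to a common factor, $\nu_k$ is the amount by which the score will rise across position $k$. The number $c_{ij}$ bounds the slope of the hinge. Step 3 raises $\nu_k$ until no slope is large enough for a cheap inversion to incur a large hinge loss. This step is an instance of Rubio de Francia's iteration from the theory of weighted inequalities [14].

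To compute cutting planes, we round the margins and refine the recursion tree of [3]. Each node of this balanced binary tree splits a range of samples after some index $t$, and is responsible for the pairs $i\le t<j$ in that range. At such a node, label the samples on the two sides by

$$i\mapsto\big(\lfloor\log_2D_{i,t+1}\rfloor,\lfloor\log_2c_{i,t+1}\rfloor\big),\qquad j\mapsto\big(\lfloor\log_2D_{tj}\rfloor,\lfloor\log_2c_{tj}\rfloor\big).$$

The *type* $(a,b)$ of a pair is the coordinatewise maximum of its two labels. We have $D_{ij}/4<2^a\le D_{ij}$ and $c_{ij}/2<2^b\le c_{ij}$. The rounded margin $\hat m_{ij}=2^{a-b}$ is therefore within a factor $4$ of $m_{ij}$.

Fix a node and a type $(a,b)$. On each side, divide the samples whose label is coordinatewise at most $(a,b)$ into four groups, according to which coordinates attain equality. These groups are intervals, as the labels are monotone on each side. The pairs of type $(a,b)$ form a disjoint union of at most $16$ nonempty products of groups, which we call *blocks*. Each block is a complete bipartite preference graph with a single margin.

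**Algorithm 2** Finding the maximally violated constraint for the margins $\hat m$.

> **Input:** current scores $z$; for each sample, the list of blocks containing it
>
> **Output:** the sum of the affine pieces of all violated hinges
>
> 1. Sort the samples by score.
> 2. In this order, append each sample to its side of every block that contains it.
> 3. On each block, run the linear time bipartite slack rescaling procedure [3, 10] with scores $z/\hat m$.
> 4. Return the sum of the resulting affine functions of $z$.

### 3.1 Complexity

We first note that $T$ is a contraction. Within a cell $[a,b]$, comparison with an integral gives $\sum_kq_k/q([a,k])\le1+\ln(2n^3)$, and likewise for the other half of $p_{\ell k}$. Hence $2^{-\ell}+p_{\ell k}/P$ sums to at most $2$ over a cell. A window of $12\cdot2^\ell+1$ gaps meets at most $13$ cells, so each column of $T$ sums to at most $26H/(52H)=1/2$.

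The output of Algorithm 1 is $\nu=\sum_{t<H}T^t\mathbf 1$, and $\|T^H\mathbf 1\|_1\le1$. It follows that

$$1\le\nu_k\le2n,\qquad T\nu=\nu-\mathbf 1+T^H\mathbf 1\le\nu.\tag{5}$$

Using prefix sums, one application of $T$ takes $\mathcal{O}(n\log n)$ time. By (5), each coordinate of a type takes $\mathcal{O}(\log n)$ values. The blocks at a node can thus be listed by a linear scan and $\mathcal{O}(\log^2n)$ further operations. The preprocessing, which is done once, takes $\mathcal{O}(n\log^2n)$ time in total.

Now fix $i$ and let $j$ increase from $i+1$ to $n$. The responsible node moves only upward, and within a node both coordinates of the type are nondecreasing. They also cannot decrease on passing to a higher node, since the new label of $i$ accounts for all gaps spanned by the earlier pairs. So only $\mathcal{O}(\log n)$ combinations of node and type occur. The same holds for partners to the left of $i$.

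Each sample therefore lies in $\mathcal{O}(\log n)$ blocks, and Algorithm 2 takes $\mathcal{O}(n\log n)$ time.

## 4 Approximation Bounds

In this section we bound the hinge loss by the risk, first for the rescalings $L_\theta$ and then for the margins (4). Let

$$\alpha(\theta)=\min\Big\{\frac2{3-\theta},\ \frac1{1+\theta}\Big\},$$

so that $\alpha(0)=2/3$, $\alpha(1)=1/2$, and the maximum is $\alpha(1/3)=3/4$.

**Definition 1 (Closed class).** *A class $\mathcal C$ of scoring functions is closed if $\psi\circ f\in\mathcal C$ whenever $f\in\mathcal C$ and $\psi$ is nondecreasing.*

Examples are all measurable functions, all functions that are monotone in a given list of features, and all monotone transformations of linear functions.

We first replace scores by ranks. Given $f$, let $u$ be the quantile of $f(X)$, with ties broken by independent uniform noise. Then $u$ is uniform on $[0,1]$ and $R(u)=R(f)$. If $\Psi$ is bounded and nondecreasing, averaging $\Psi(u)$ over the noise gives a nondecreasing function of $f$. By Jensen's inequality, this averaging does not increase $L_m$. On a sample we may similarly break ties uniformly at random to obtain a permutation $\pi$ of ranks, with $\mathbb{E}R(\pi)=R(f)$. It therefore suffices to bound $L_m(\Psi\circ u)$ or $L_m(\Psi\circ\pi)$.

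The next lemma expresses the risk through displacements of single points, in the spirit of Diaconis and Graham [6].

**Lemma 1.** *(a) Let $G(\tau)=\Pr(\Delta\le\tau)$. Then $\mathbb{E}M=R(u)$, where*

$$M=\int_0^1\big[\mathbf 1(\Delta\le\tau)(u-G(\tau))_++\mathbf 1(\Delta>\tau)(G(\tau)-u)_+\big]\,d\tau.$$

*(b) Let $F$ be the sum of $D_{ij}$ over pairs with $i<j$ and $\pi_i>\pi_j$. Then $\sum_iM_i\le2F$, where*

$$M_i=\sum_{i\le k<\pi_i}q_k(\pi_i-k)+\sum_{\pi_i\le k<i}q_k(k+1-\pi_i).$$

*Proof.* (a) Fix $\tau$, and put $G=G(\tau)$, $a=\mathbf 1(\Delta\le\tau)$ and $b=\mathbf 1(u\le G)$. Since $\mathbb{E}a=\mathbb{E}b=G$,

$$\Pr(\Delta\le\tau<\Delta',\ u'<u)=\mathbb{E}[au]-G^2/2=\mathbb{E}[(a-b)(u-G)].$$

Integrating over $\tau$ gives the claim.

(b) The number of inverted pairs spanning gap $k$ is

$$\sum_{i\le k}(\pi_i-i)=\sum_i\big(\mathbf 1(i\le k)-\mathbf 1(\pi_i\le k)\big)\big(\pi_i-k-\tfrac12\big).$$

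The $i$th term on the right is at least half the coefficient of $q_k$ in $M_i$. Multiply by $q_k$ and sum over $k$. ∎

**Theorem 1 (Fixed Rescaling Bound).** *Let $\theta\in[0,1]$ and $\varepsilon\in(0,1]$. For every distribution and every $f$ with $R(f)\le\varepsilon$, there is a nondecreasing $\psi$ such that*

$$L_\theta(\psi\circ f)\le164\,\varepsilon^{\alpha(\theta)}.$$

*Proof.* Put $\lambda=\varepsilon^{\alpha(\theta)}$ and $\beta=\max\{(1-\theta)/2,\theta\}\ge1/3$, so that $\varepsilon=\lambda^{1+\beta}$. We use the two scales

$$r_1=\lambda^\beta=\varepsilon/\lambda,\qquad r_2=\min\{r_1,\sqrt\lambda\},$$

which satisfy $r_1^2\le r_2\le r_1\le1$. Let $\mu(I)$ be the Lebesgue measure of $\{\tau\in[0,1]:G(\tau)\in I\}$. With the convention $0^0=1$, define

$$\Psi_r(u)=\frac1r\int_0^u\mu([t-2r,t+2r])^\theta\,dt,\qquad\Psi=\Psi_{r_1}+\Psi_{r_2}.$$

Suppose $u'-u\ge r$ and $s\in[0,r)$. The windows of radius $2r$ around the points $u+s,u+s+r,\dots$ of $[u,u']$ cover $[u-r,u'+r]$. Subadditivity of $x^\theta$ and averaging over $s$ give

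$$\Psi_r(u')-\Psi_r(u)\ge\mu([u-r,u'+r])^\theta.\tag{6}$$

We now bound the cost of pairs with $d=\Delta'-\Delta>0$.

Case (i): The pair is correctly ordered, with $w=u'-u>0$. Put $W=[u-r_1w,u'+r_1w]$. If $w\ge r_2$, then $\Psi(u')-\Psi(u)\ge\mu(W)^\theta$. This follows from (6) with $r=r_1$ when $w\ge r_1$, and with $r=r_2\ge r_1w$ otherwise. The pair then costs at most

$$(d-d^{1-\theta}\mu(W)^\theta)_+\le(d-\mu(W))_+.$$

If $w<r_2$, it costs at most $d$. Let $S=\{\tau\in[\Delta,\Delta'):G(\tau)\notin W\}$. As $d\le|S|+\mu(W)$, the cost is always at most $|S|+\mu(W)\mathbf 1(w<r_2)$.

If $\tau\in S$, then either $\Delta\le\tau$ and $w<(u-G(\tau))/r_1$, or $\Delta'>\tau$ and $w<(G(\tau)-u')/r_1$. Integrate over $u'$ in the first event and over $u$ in the second. This shows that $|S|$ contributes at most $\mathbb{E}M/r_1\le\lambda$. For fixed $w$, the integral of $\mu(W)$ over $u$ is at most $3w$. The remaining term thus contributes at most $\frac32r_2^2\le\frac32\lambda$.

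Case (ii): The pair is inverted, with $u'<u$. Its cost is $d+d^{1-\theta}(\Psi(u)-\Psi(u'))$, and the first term contributes at most $\varepsilon\le\lambda$.

Fix $r\in\{r_1,r_2\}$. Let $a(t)$ be the measure of the thresholds $\tau\in[\Delta,1]$ with $|G(\tau)-t|\le2r$. Define $a'(t)$ in the same way using $\tau\in[0,\Delta')$. These two ranges cover $[0,1]$, so

$$\Psi_r(u)-\Psi_r(u')\le A+A',\qquad A=\frac1r\int_0^ua(t)^\theta dt,\quad A'=\frac1r\int_{u'}^1a'(t)^\theta dt.$$

We bound $A$; the treatment of $A'$ is its mirror image. Write $x=u-t$. The part of $A$ with $x<4r$ is at most $4\mu([u-6r,u+2r])^\theta$.

Where $x\ge4r$, each $\tau$ counted by $a(t)$ has $u-G(\tau)\ge x/2$, and it is counted for a set of $t$ of length at most $4r$. On this part, therefore, $\frac1r\int a(t)x\,dt\le8M$. We also have $\frac1r\int x^{-1/2}dt\le2/r$ and

$$a(t)^\theta\le r^{-(3\theta-1)_+/2}\,(a(t)x)^\theta\,(x^{-1/2})^{1-\theta}.$$

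With $\gamma=\max\{1-\theta,(1+\theta)/2\}$, Hölder's inequality gives

$$A\le8r^{-\gamma}M^\theta+4\mu([u-6r,u+2r])^\theta.$$

Here $\mathbb{E}M\le\varepsilon$ and $\mathbb{E}\mu([u-6r,u+2r])\le8r$. A second application of Hölder's inequality, over the inverted pairs, bounds the contribution of $d^{1-\theta}(A+A')$ by

$$16\,\varepsilon r^{-\gamma}+64\,\varepsilon^{1-\theta}r^\theta.\tag{7}$$

We have $\varepsilon r^{-\gamma}\le\lambda$ at $r=r_1$ because $\gamma\le1$, and at $r=\sqrt\lambda$ because $\gamma\le2\beta$. Moreover $\varepsilon^{1-\theta}r^\theta\le\varepsilon\lambda^{-\theta}\le\lambda$, because $r\le r_1$ and $\beta\ge\theta$. So (7) is at most $80\lambda$ at each scale, and the two cases together cost at most $164\lambda$. ∎

For an interval $I$ of gaps, let $I^+$ be the set of gaps within distance $2|I|$ of $I$. The sample dependent bound rests on two properties of $\nu$.

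**Lemma 2.** *Let $\kappa_1=52H$ and $\kappa_2=52HP$. For every interval $I$ of gaps and every $k\in I$,*

$$\nu(I^+)\le\kappa_1\nu(I),\qquad\frac{q_k}{\nu_k}\,\nu(I^+)\le\kappa_2\,q(I).$$

*Proof.* Choose $\ell$ with $2^\ell\le|I|<2^{\ell+1}$. The window of radius $6\cdot2^\ell$ around $k$ contains $I^+$, so (5) gives

$$\nu_k\ge\frac{2^{-\ell}+p_{\ell k}/P}{52H}\,\nu(I^+).$$

Summing the first term over $k\in I$ proves the first inequality. The level $\ell$ cell $[a,b]$ containing $k$ is no longer than $I$, so $I$ contains $[a,k]$ or $[k,b]$. Thus $p_{\ell k}\ge q_k/q(I)$, which proves the second. ∎

**Theorem 2 (Sample Dependent Bound).** *For every sample, the margins (4) have the following property. For every $f$ there is a nondecreasing $\psi$ such that*

$$R(f)\le L_m(\psi\circ f)\le3(1+\kappa_1\kappa_2)\big(R(f)+n^{-2}\big),$$

*where $\kappa_1\kappa_2=\mathcal{O}(\log^3n)$.*

*Proof.* The first inequality holds for every nondecreasing $\psi$, since a pair that $f$ ties or inverts costs at least its loss difference.

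For the second, take $\Psi(t)=\kappa_1\nu([1,t))$ and $z_i=\Psi(\pi_i)$. Since $\Delta_j-\Delta_i\le D_{ij}$, the pair $i<j$ costs at most $(D_{ij}-c_{ij}(z_j-z_i))_+$. Let $J=[i,j)$, and let $U$ be the interval of gaps between $\pi_i$ and $\pi_j$.

Case (i): $\pi_i<\pi_j$. By Lemma 2 and the definition of $c_{ij}$,

$$c_{ij}(z_j-z_i)=c_{ij}\kappa_1\nu(U)\ge c_{ij}\nu(U^+)\ge q(J\cap U^+).$$

The pair therefore costs at most $q(J\setminus U^+)$. A gap $k\in J$ to the left of $U^+$ satisfies $i\le k<\pi_i$ and $\pi_j-\pi_i<\pi_i-k$. For given $i$ and $k$, this allows at most $\pi_i-k$ values of $j$. Likewise, for given $j$ and a gap $k\in J$ to the right of $U^+$, there are at most $k+1-\pi_j$ values of $i$. The total cost in this case is at most $\sum_iM_i\le2F$.

Case (ii): $\pi_i>\pi_j$. The pair costs at most $D_{ij}+\kappa_1c_{ij}\nu(U)$. Let $\delta=\max\{\pi_i-i,\ j-\pi_j\}\ge1$, and suppose first that $\delta=\pi_i-i$. Put

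$$I=\big[i,\ \max\{j,\ i+\lceil\delta/2\rceil\}\big).$$

Then $J\subseteq I$ and $U\subseteq[i-\delta,i+\delta)$, so $U\subseteq I^+$. Lemma 2 gives $c_{ij}\nu(U)\le\kappa_2q(I)$.

If $I=J$, then $q(I)=D_{ij}$. Otherwise $I$ depends only on $i$, and it arises for at most $\delta/2$ values of $j$. Every $k\in I$ then has $\pi_i-k\ge\delta/2$, so these terms $q(I)$ add up to at most the first sum in $M_i$.

When $\delta=j-\pi_j$, the mirror argument uses the second sum in $M_j$. Over all inverted pairs, the terms $q(I)$ thus add up to at most $F+\sum_iM_i\le3F$. The total cost in this case is at most $F+3\kappa_1\kappa_2F$.

Finally, $D_{ij}\le\Delta_j-\Delta_i+n^{-2}$ implies $F\le n^2R(\pi)+1$. Add the two cases, divide by $n^2$, and average over the tie breaking. ∎

By (3), the rounded margins of Algorithm 2 satisfy Theorem 2 with an extra factor of $16$. The same algorithm handles cube root rescaling if type $(a,b)$ is given the margin $2^{a/3}$. Theorem 1, applied to the losses $(\Delta_i+in^{-3})/2$, then gives the bound $\mathcal{O}((R(f)+n^{-2})^{3/4})$.

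Since $R\le L_m$, both theorems immediately give guarantees for training.

**Corollary 1.** *Let $\mathcal C$ be closed, let $R^*=\inf_{\mathcal C}R$, and let $\hat z$ minimize $L_m$ over $\mathcal C$ to within $\xi$. For $m(d)=d^\theta$,*

$$R(\hat z)\le164\,(R^*)^{\alpha(\theta)}+\xi.$$

*On a sample with the margins (4),*

$$R(\hat z)\le\mathcal{O}(\log^3n)\,(R^*+n^{-2})+\xi.$$

## 5 Worst Case Examples

We first show that the exponents of Theorem 1 are exact, and that no fixed rescaling improves on the cube root. The examples bound the risk of the minimizers from below, and hence also the minimum of the hinge loss.

**Theorem 3 (Fixed Rescaling Lower Bound).** *There is an absolute constant $c_0>0$ such that the following holds. Let $m$ be any fixed rescaling and $\alpha=3/4$, or let $m(d)=d^\theta$ and $\alpha=\alpha(\theta)$. For arbitrarily large $n$, there are a sample, a closed class $\mathcal C$ and an $\varepsilon\in[n^{-2},n^{-1}]$ such that $\inf_{\mathcal C}R\le\varepsilon$, the minimum of $L_m$ over $\mathcal C$ is attained, and every minimizer has risk at least $c_0\varepsilon^\alpha$.*

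*For $m(d)=d^\theta$ with $\theta=0$ or $\theta\ge1/3$, the class $\mathcal C$ may be taken to contain all functions.*

*Proof.* For a general rescaling put $\theta=1/3$. Let $c(d)=d/m(d)$ be the slope of the hinge. Take a large even $K$, and put $\eta=1/(2K)$ and $\rho=c(\eta)/c(1/2)$.

Case (i) below gives the exponent $2/(3-\theta)$, and Case (ii) gives $1/(1+\theta)$. For $m(d)=d^\theta$ we have $\rho=K^{\theta-1}$, so both cases apply. For a general rescaling at least one applies, and both exponents equal $3/4$. Case (iii) proves the last assertion for $\theta=0$.

Case (i): $\rho\le K^{\theta-1}$. Let $s=\lfloor K^{2-\theta}\rfloor$, so that $s\rho\le K$. The sample consists of

- $Ks$ copies of a point $x_0$ with loss $1/2$;
- $s$ copies of $x_i$ with loss $1/2+i\eta$, for each $1\le i\le K$;
- one point $o$ with loss $0$.

Thus $K^{3-\theta}\le n\le3Ks$. Let $\mathcal C$ consist of the monotone transformations of two functions,

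$$f_1(x_i)=i,\quad f_1(o)=K,\qquad\quad f_2(x_i)=\lceil i/2\rceil,\quad f_2(o)=-1.$$

Only pairs containing $o$ contribute to $R(f_1)$, so $R(f_1)\le\varepsilon:=1/n$. Let $t_i=\psi(i)-\psi(i-1)\ge0$. The pairs $(x_{i-1},x_i)$ and $(o,x_0)$ give

$$n^2L_m(\psi\circ f_1)\ge s^2\sum_{i=1}^K\big(\eta-c(\eta)t_i\big)+Ks\,c(1/2)\sum_{i=1}^Kt_i\ge s^2/2.$$

A sufficiently steep transformation of $f_2$ pays only for its unavoidable ties, which cost $s^2/4$. Every minimizer is therefore a transformation of $f_2$, and has risk at least

$$\frac{s^2}{8n^2}\ge\frac1{72K^2}\ge\frac{\varepsilon^{2/(3-\theta)}}{72}.$$

Case (ii): $\rho\ge K^{\theta-1}$. Let $s=\lfloor K^{1-\theta}\rfloor+1$, so that $s\rho>1$. There are two points, and $\mathcal C$ contains all functions. The point $x_1$ occurs $K$ times with loss $\eta$. The point $x_2$ occurs $s$ times with loss $0$ and once with loss $\eta+1/2$. Thus $K\le n\le4K$.

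Write $t=z(x_2)-z(x_1)$. Any $t>0$ has risk at most $\varepsilon:=s/n^2\le2K^{-1-\theta}$. Up to an additive constant,

$$n^2L_m(z)=K\big(\tfrac12-c(1/2)\,t\big)_++Ks\big(\eta+c(\eta)\,t\big)_+.$$

This is strictly increasing for $t\ge-m(\eta)$. Every minimizer thus has $t<0$, and its risk is at least $K/(2n^2)\ge\varepsilon^{1/(1+\theta)}/64$.

Case (iii): Slack rescaling over all functions. Put $s=50K^2$ and $\delta=1/(200K)$. We use levels $i=0,\dots,K+1$ with base losses $b_i=1/2+i/(4K)$.

- Level $0$ is one point, occurring $Ks$ times with loss $b_0$.
- Each level $1\le i\le K$ has two points, with losses $b_i$ and $b_i+\delta$, each occurring $s$ times.
- Level $K+1$ is one point $x^*$, occurring $s$ times with loss $b_{K+1}$ and once with loss $0$.

Thus $K^3\le n\le5Ks$. Ordering the points by their nonzero losses has risk at most $\varepsilon:=1/n$.

Let $z^*$ assign to each point its level, and write an arbitrary score as $z=z^*+e$. Let $e_i^-$ and $e_i^+$ be the minimum and maximum of $e$ on level $i$, and put

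$$S=\sum_{i=1}^K(e_i^+-e_i^-),\qquad V=\sum_{i=0}^K(e_i^+-e_{i+1}^-)_+.$$

By telescoping, $e(x^*)-e(x)\ge-V$ for every $x$, and $e(x^*)-e(x)\ge S-V$ on level $0$.

Compare the cost of $z$ with that of $z^*$. Pairs containing the loss $0$ change by at least $KsS/2-nV$. The other pairs within a level change by at least $-s^2\delta S=-KsS/4$. All remaining pairs cost nothing at $z^*$, while at $z$ those on adjacent levels cost at least $s^2V/(8K)\ge nV$. Hence

$$n^2\big(L_0(z)-L_0(z^*)\big)\ge KsS/4.$$

So $z^*$ is a minimizer, and every minimizer ties the two points on each of the levels $1,\dots,K$. Its risk is at least $Ks^2\delta/(2n^2)\ge10^{-4}K^{-2}\ge10^{-4}\varepsilon^{2/3}$. ∎

We next show that the factor in Theorem 2 cannot be made constant, even with three loss values.

**Theorem 4 (Lower Bound for Arbitrary Margins).** *For infinitely many $n$, there is a sample of distinct points with losses in $\{0,\frac12,1\}$ that has the following property. For every choice of margins $m_{ij}>0$, some $f$ satisfies $R(f)\le1/n$ and*

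$$\inf_{\psi\ \mathrm{nondecreasing}}L_m(\psi\circ f)=\Omega\Big(\frac{\log n}{n\log\log n}\Big).$$

*Proof.* Take $k\ge3$, $h=k^2$, $s=kh^{k+1}$ and $n=3s$, so that $k=\Theta(\log n/\log\log n)$. Let $C_0,C_1,C_2$ be sets of $s$ points with losses $0,\frac12,1$ respectively.

Let $a$ and $b$ be medians of the margins on $C_0\times C_1$ and on $C_1\times C_2$. Reflecting the losses and scores if necessary, we may assume $a\le b$. Some $o\in C_0$ then has margin at most $b$ to at least $s/2$ points of $C_1$.

Choose uniformly random disjoint sets $A_1,\dots,A_k\subset C_1$ and, independently, $B_1,\dots,B_k\subset C_2$, with $|A_t|=h^{k+1-t}$ and $|B_t|=h^t$. The sets $A_t$ contain at most $s/4$ points in total.

For $1\le t<k$, consider the fraction of pairs in $A_t\times B_{t+1}$ with margin at least $b$. Its mean is at least $1/2$. Conditioning on $A_t$ shows that its variance is at most $1/(4|A_t|)+1/(4|B_{t+1}|)\le1/(2h^2)$. By Chebyshev's inequality, it is below $1/4$ with probability at most $8/h^2<1/k$. We may therefore fix the sets so that all these fractions are at least $1/4$.

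Set $f=t$ on $A_t\cup B_t$ and $f(o)=k$. On the remaining points of $C_0,C_1,C_2$, set $f=-1,0,k+1$ respectively. The only pairs contributing to the risk are those containing $o$ and those in $A_t\times B_{t'}$ with $t'\le t$. Hence $n^2R(f)\le2s+kh^{k+1}=n$.

Case (i): $\psi(t+1)-\psi(t)\le b/2$ for some $1\le t<k$. At least a quarter of the $h^{k+2}=ks$ pairs in $A_t\times B_{t+1}$ then cost at least $1/4$ each.

Case (ii): All these increments exceed $b/2$. Then $\psi(k)-\psi(0)\ge(k-1)b/2$. At least $s/4$ points with $f=0$ have margin at most $b$ to $o$, and each such pair costs at least $k/4$.

In both cases $L_m(\psi\circ f)\ge ks/(16n^2)=k/(48n)$. ∎

## 6 Discussion

The two standard rescalings fail for opposite reasons. Slack rescaling asks for a full margin between outputs of similar loss. Resolving them stretches the range of the scores, so that a single misplaced output becomes expensive. Margin rescaling gives a nearly tied pair the same slope as an important one, so that many unimportant pairs can outvote it. The cube root balances these effects as well as a fixed rule can. The worst case advantage of slack over margin rescaling agrees with the experiments of [3], although those use a linear class, which is not closed.

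Over all functions, $R$ is minimized by $\mathbb{E}[\Delta\mid X]$, so least squares regression is consistent. On other closed classes it can be worse than every $L_\theta$. Take $K$ points at each of the losses $0$, $1-\delta$ and $1$, with $\delta=1/(3\sqrt K)$. Let $f_1$ order them correctly except for one tied pair with losses $0$ and $1-\delta$. Let $f_2$ order them correctly except that it ties the two upper groups. After the best monotone transformation, the summed squared error is at least $1/8$ for $f_1$ and is $1/18$ for $f_2$. Least squares thus incurs risk of order $n^{-1/2}$ when risk $\varepsilon=n^{-2}$ is available, which is of order $\varepsilon^{1/4}$.

Several limitations remain. The objectives are convex in the scores, but training over a closed class is a convex problem only when the class is convex. Theorem 2 concerns the empirical risk. It transfers to the expected risk of $f$ through any uniform convergence bound for $R$, such as those in [5], and this step does not involve the margins. The correct power of $\log n$ between Theorems 2 and 4 is open. We have not optimized the constants or evaluated the new margins empirically.

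## 7 Conclusions

We have determined the worst case tightness of margin and slack rescaling on complete preference graphs, and shown that the cube root is optimal among fixed rescalings. Margins computed from the loss values reduce the gap between the hinge loss and the risk from a power of $n$ to a power of $\log n$. A nearly logarithmic gap is unavoidable, and the improvement leaves the $\mathcal{O}(n\log n)$ cost of a cutting plane iteration unchanged.
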